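\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathrm{F}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\clR}{\overline{\mathrm{R}}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ball}{\mathcal{B}}

\title{A Characterization of Chain Reachable Robustness for Continuous Multifunctions on Compact Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamical system is chain reachable robust if, from every initial point, the chain reachable set equals the closure of the reachable set. Fitzsimmons and Liu proved that a robust continuous multifunction on a compact connected metric space has either one minimal set or infinitely many. We give an exact criterion. A continuous compact-valued multifunction on a compact metric space is robust if and only if its closed invariant sets are Lyapunov stable and its recurrence classes, ordered by reachability, form a Priestley space. On a connected compact space, such a system has exactly one minimal set, and all its iterates are robust with that same minimal set. The ordered spaces of classes that occur are exactly the metrizable Priestley spaces with a least element. We also show that a robust system on a connected locally compact space has at most one minimal set, and that two disjoint compact trapping regions in a connected $n$-manifold force robustness to fail on a set of dimension at least $n-1$.
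\end{abstract}

\section{Introduction}

A computation of a reachable set makes a small error at every step. What it approximates from outside is therefore the chain reachable set, which consists of the points that can be reached with arbitrarily small errors. Collins \cite{collins05,collins07} showed that, in his framework, computability of the reachable set comes down to the agreement of its closure with the chain reachable set. A system for which they agree at every initial point is called chain reachable robust, or just robust.

Fitzsimmons and Liu \cite{FL} asked which systems are robust and obtained a necessary condition. Their main theorem \cite[Theorem 3]{FL} concerns a robust continuous multifunction on a compact connected metric space. It says that all minimal sets are Lyapunov stable, and that either there is only one, or there are infinitely many and none is isolated. A unique minimal set of a single-valued map is globally attractive. They also asked for sufficient conditions and suggested non-expansive systems as a test case. The study is continued in Fitzsimmons' thesis \cite{thesis}. We have not had access to its full text, so we cannot rule out overlap with it, particularly on uniqueness of the minimal set in compact spaces and on single-valued maps.

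Our main result, Theorem \ref{thm:main}, replaces the dichotomy by a necessary and sufficient condition and a classification, in the same setting. Order the classes of recurrent points by approximate reachability. The system is robust exactly when its closed invariant sets are Lyapunov stable and this order is determined by its clopen down-sets, so that the classes form a Priestley space. The second alternative of \cite{FL} never occurs. There is one minimal set, it is approximately reachable from every point, and every other class is nowhere dense. Every iterate of the system is robust and has the same minimal set. No further restriction on the order is possible, because every metrizable Priestley space with a least element is realized by a robust system on the square.

We also weaken the hypotheses behind uniqueness. Theorem \ref{thm:separation} applies to continuous compact-valued systems on locally compact spaces and does not assume that the system is robust. It shows that competing long-term behaviors are separated by a closed set of non-robust points. Finally, on compact connected spaces, Corollary \ref{cor:attract} shows that robustness is equivalent to uniform convergence to a minimal set for three kinds of systems. These are single-valued maps, non-expansive multifunctions and, if the space is geodesic, systems with a bounded disturbance whose radius avoids a countable set.

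Several ideas come from topological dynamics. The basic facts about chains go back to Conley \cite{conley} and, for closed relations, to Akin \cite{akin}. Kalies and Vandervorst \cite{KV} describe the chain components of a single-valued system as a Priestley space, and the necessity of our order condition is a multivalued version of that description. For maps, Wiseman \cite{wiseman} gives conditions under which the generalized recurrent set equals the chain recurrent set, among them countability of the set of classes. He also proves that the generalized recurrent set is unchanged by iteration. Those results compare two recurrent sets of a map, whereas we compare two reachability relations of a multifunction. The linear orders formed by chain components of maps are studied in \cite{CDF}. Kawaguchi \cite[Proposition 5.1]{kawaguchi} proves that a map $f$ of a compact connected space $X$ has the stronger property of chain continuity exactly when $\bigcap_n f^{\circ n}(X)$ is a point, which is close to the single-valued case of Corollary \ref{cor:attract}.

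Section \ref{sec:prelim} fixes notation and collects facts about chains and recurrence. Section \ref{sec:local} proves the separation theorem. Section \ref{sec:compact} treats the criterion, iterates and realization, and then assembles Theorem \ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

Except in Example \ref{ex:hilbert}, $(X,d)$ is a nonempty locally compact metric space. Throughout, $\F:X\rightrightarrows X$ is a continuous (upper and lower semicontinuous) multifunction with nonempty compact values, and the dynamics are
\[
x_{n+1}\in\F[x_n].
\]
This includes control systems $\F[x]=f(x,U)$ with $f$ continuous and $U$ compact. We write $\F[S]=\bigcup_{s\in S}\F[s]$ and $\F^-[S]=\{x:\F[x]\cap S\neq\emptyset\}$. The open $\epsilon$-neighborhood of $S$ is $\ball_\epsilon(S)$.

\begin{definition}
The reachable set of $x$ is $\R[x]=\bigcup_{n\ge0}\F^{\circ n}[x]$, and its closure is $\clR[x]$. An $\epsilon$-chain of length $N\geq 0$ from $x$ to $y$ is a sequence $x=x_0,\dots,x_N=y$ with $d(x_i,\F[x_{i-1}])<\epsilon$ for $1\le i\le N$. The chain reachable set $\CR[x]$ consists of those $y$ for which such a chain exists for every $\epsilon>0$. The point $x$ is \emph{robust} if $\CR[x]=\clR[x]$, and $\F$ is robust if every point is.
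\end{definition}

On a compact space, requiring compact values costs nothing. Closing the values of a continuous multifunction preserves continuity, and it leaves $\clR$, $\CR$ and the closed invariant sets unchanged.

\subsection{Multifunctions and Chains}

We use the following standard facts \cite[Chapter 1]{hu}. The graph of $\F$ is closed, $\F$ maps compact sets to compact sets, and each $\F^{\circ n}$ is continuous and compact-valued. Also $\F[\overline S]\subseteq\overline{\F[S]}$, and $x\mapsto d(y,\F[x])$ is continuous for each $y$. For $V$ open, the set $\R^-[V]=\clR^-[V]$ is open, so $\clR$ is lower semicontinuous. On a compact space, a multifunction with closed graph is upper semicontinuous.

\begin{prop}\label{prop:chains}
The following hold.
\begin{enumerate}
\item Suppose that $x_j\to x$, $y_j\to y$, $\epsilon_j\to0$, and that there is an $\epsilon_j$-chain from $x_j$ to $y_j$ for each $j$. Then $y\in\CR[x]$. In particular, $\CR$ has closed graph and $\clR[x]\subseteq\CR[x]$.
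\item Let $U_\delta(x)$ be the set of endpoints of $\delta$-chains of positive length from $x$. It is open, it contains $\F^{\circ n}[x]$ for all $n\ge1$, and
\[
\F\bigl[\overline{U_\delta(x)}\bigr]\subseteq U_\delta(x),\qquad
\bigcap_{\delta>0}\overline{U_\delta(x)}\subseteq\CR[x].
\]
\end{enumerate}
\end{prop}

\begin{proof}
For (1) we may assume $x\ne y$, so that the chains eventually have positive length. Given $\epsilon>0$, take $j$ large enough that $\epsilon_j<\epsilon/3$, $d(y_j,y)<\epsilon/3$ and $\F[x_j]\subseteq\ball_{\epsilon/3}(\F[x])$. Replacing the endpoints of the $j$th chain by $x$ and $y$ gives an $\epsilon$-chain.

For (2), the set $U_\delta(x)$ is a union of open balls, and trajectories are chains. If $z\in\overline{U_\delta(x)}$ and $w\in\F[z]$, then $d(w,\F[z'])<\delta$ for some $z'\in U_\delta(x)$ near $z$. Hence $w\in U_\delta(x)$. The last inclusion follows from (1).
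\end{proof}

\subsection{Minimal Sets and Recurrence Classes}

A set $B$ is \emph{invariant} if $\F[B]\subseteq B$. It is \emph{Lyapunov stable} if each open $V\supseteq B$ admits an open $W\supseteq B$ with $\R[W]\subseteq V$. A \emph{minimal set} is a nonempty closed invariant set that has no proper subset of this kind. By Zorn's lemma, every nonempty compact invariant set contains one. Put
\[
\Q[x]=\overline{\bigcup_{n\ge1}\F^{\circ n}[x]},
\qquad\text{so that}\qquad \clR[x]=\{x\}\cup\Q[x].
\]
Both sets are nonempty, closed and invariant. We write $y\preceq x$ if $y\in\clR[x]$. This relation is reflexive and transitive.

\begin{definition}
A point $x$ is \emph{recurrent} if $x\in\Q[x]$, and $\Rec$ is the set of recurrent points. Two recurrent points lie in the same \emph{recurrence class} if $x\preceq y$ and $y\preceq x$. We write $\PP(\F)$ for the set of classes, with the quotient topology and the partial order induced by $\preceq$.
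\end{definition}

If $A$ is a minimal set, then $\Q[a]=\clR[a]=A$ for all $a\in A$. Thus $A$ is a recurrence class and a minimal element of $\PP(\F)$.

A \emph{down-set} is a set that contains everything below each of its members. A \emph{Priestley space} \cite{priestley} is a compact partially ordered space in which, whenever $q\not\le p$, some clopen down-set contains $p$ and omits $q$. Our criterion consists of two conditions.
\begin{itemize}
\item[(S)] Every closed invariant set is Lyapunov stable.
\item[(P)] If $p,q\in\Rec$ and $q\not\preceq p$, then some relatively clopen down-set of $(\Rec,\preceq)$ contains $p$ and omits $q$.
\end{itemize}
Both refer only to the unperturbed dynamics. Below, a \emph{backward trajectory} is a sequence $(w_n)_{n\ge0}$ with $w_n\in\F[w_{n+1}]$ for all $n$.

\begin{prop}\label{prop:stable}
Let $X$ be compact. Then (S) holds if and only if $\clR$ has closed graph. In that case:
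\begin{enumerate}
\item $\Rec$ is compact, and $\PP(\F)$ is compact and metrizable. It is a Priestley space if and only if (P) holds.
\item Every cluster point $z$ of a backward trajectory $(w_n)$ is recurrent and satisfies $w_0\preceq z$.
\end{enumerate}
\end{prop}

\begin{proof}
Assume (S), and let $x_j\to x$ and $y_j\to y$ with $y_j\preceq x_j$. Stability of $\clR[x]$ gives $d(y_j,\clR[x])\to0$, so $y\preceq x$. Conversely, suppose that a closed invariant set $B$ is not stable. Then there are an open $V\supseteq B$, points $x_j$ with $d(x_j,B)\to0$, and $y_j\in\R[x_j]\setminus V$. Along a subsequence, $x_j\to x\in B$ and $y_j\to y\notin B$. Since $\clR[x]\subseteq B$, the graph of $\clR$ is not closed.

Now suppose that the graph is closed. The composition $\clR\circ\F$ then has closed graph by compactness. Its value at $x$ lies between $\bigcup_{n\ge1}\F^{\circ n}[x]$ and $\Q[x]$, so it equals $\Q[x]$. Hence $\Q$ has closed graph and $\Rec$ is closed. The quotient of a compact metric space by a closed equivalence relation is compact and metrizable. Since down-sets of $\Rec$ are unions of classes, (1) follows.

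For (2), let $w_{n_j}\to z$ with $n_j$ strictly increasing. Pass to the limit in $w_{n_j}\in\Q[w_{n_{j+1}}]$ and in $w_0\preceq w_{n_j}$.
\end{proof}

\section{Necessary Conditions in Locally Compact Spaces}\label{sec:local}

The dichotomy in \cite{FL} is proved by showing that the points which approximately reach an isolated minimal set form a clopen set. Robustness enters that argument only through (S), and (S) cannot exclude infinitely many minimal sets. The identity map of $[0,1]$, which is given in \cite{FL} to illustrate the second alternative, satisfies (S). It is not robust, however, since $\clR[x]=\{x\}$ and $\CR[x]=[0,1]$.

We keep the connectedness argument but apply it to a different family of sets. Call a nonempty open set $O$ a \emph{gate} if $\overline O$ is compact and $\overline O\subseteq\R^-[O]$.

\begin{lem}\label{lem:gate}
Let $O$ be a gate. Then $\CR[x]$ meets $\overline O$ for every $x\in\overline{\R^-[O]}$, and no boundary point of $\R^-[O]$ is robust.
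\end{lem}

\begin{proof}
Take $x_j\to x$ and $y_j\in\R[x_j]\cap O$. Along a subsequence, $y_j\to y\in\overline O$, and $y\in\CR[x]$ by Proposition \ref{prop:chains}. If $x$ is robust, then $y\in\clR[x]$. The open neighborhood $\R^-[O]$ of $y$ then meets $\R[x]$, so $x\in\R^-[O]$. As this set is open, $x$ is not on its boundary.
\end{proof}

\begin{lem}\label{lem:makegate}
Let $a\in X$, and let $V$ be open with compact closure. Suppose that each $z\in\CR[a]$ satisfies $\F^{\circ n}[z]\cap V\neq\emptyset$ for some $n\ge1$. Then there is a gate $O\subseteq V$ with $a\in\R^-[O]$.
\end{lem}

\begin{proof}
The set $\Omega=\bigcup_{n\ge1}(\F^{\circ n})^-[V]$ is open and contains $\CR[a]$. By Proposition \ref{prop:chains}, the compact set $\overline V\setminus\Omega$ misses the intersection of the nested closed sets $\overline{U_\delta(a)}$. It therefore misses one of them. For the corresponding $U=U_\delta(a)$ we have $\overline U\cap\overline V\subseteq\Omega$.

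Put $O=U\cap V$, and let $z\in\overline O\cup\{a\}$. Then $z\in\Omega$, so $\F^{\circ n}[z]$ meets $V$ for some $n\ge1$. Also $\F^{\circ n}[z]\subseteq U$ by Proposition \ref{prop:chains}. Hence $\F^{\circ n}[z]$ meets $O$.
\end{proof}

Say that $a$ is \emph{locally reachable} if $a\preceq z$ for all $z$ in some neighborhood of $a$. Any interior point of a recurrence class has this property.

\begin{thm}\label{thm:separation}
Let $X$ be a locally compact metric space, $\F$ be continuous and compact-valued, and $a,b\in X$. Assume one of the following:
\begin{enumerate}
\item $a$ is a robust point of a minimal set, and $a\notin\CR[b]$;
\item $a$ is locally reachable, and $a\notin\CR[b]$;
\item $\CR[a]$ is compact and disjoint from $\CR[b]$.
\end{enumerate}
Then there is a closed, possibly empty, set $\Sigma$ of non-robust points such that $X\setminus\Sigma$ is the union of two disjoint open sets, one containing $a$ and the other $b$.
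\end{thm}

\begin{proof}
We first find a gate $O$ with $a\in\R^-[O]$ and $\overline O\cap\CR[b]=\emptyset$. Recall that $\CR[b]$ is closed.

In case (1), let $V$ be an open ball about $a$ whose closure is compact and misses $\CR[b]$. The set $\CR[a]=\clR[a]$ is the given minimal set, so $a\in\Q[z]$ for each $z\in\CR[a]$. Thus Lemma \ref{lem:makegate} applies. In case (2), a sufficiently small open ball about $a$ is already such a gate. In case (3), let $V\supseteq\CR[a]$ be open, with compact closure missing $\CR[b]$. Since $\CR[a]$ is invariant, Lemma \ref{lem:makegate} applies with $n=1$.

Let $\Sigma$ be the boundary of $\R^-[O]$. By Lemma \ref{lem:gate}, it contains no robust point, and $b\notin\overline{\R^-[O]}$. The required open sets are $\R^-[O]$ and the complement of its closure.
\end{proof}

\begin{cor}\label{cor:unique}
Let $X$ be connected and locally compact, and let $\F$ be robust. If $a$ lies in a minimal set or is locally reachable, then $a\in\clR[x]$ for all $x\in X$. In particular, $\F$ has at most one minimal set, compact or not.
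\end{cor}

\begin{proof}
If $a\notin\clR[x]=\CR[x]$, then Theorem \ref{thm:separation} disconnects $X$ with $\Sigma=\emptyset$. If $A$ and $A'$ are minimal sets, taking $x\in A'$ gives $A\subseteq A'$, so $A=A'$.
\end{proof}

\begin{cor}\label{cor:dimension}
Let $X$ be a connected $n$-manifold without boundary, $n\ge1$. If some pair $a,b$ satisfies a hypothesis of Theorem \ref{thm:separation}, then the set of non-robust points has topological dimension at least $n-1$. This is the case if there are two disjoint trapping regions, that is, nonempty compact sets $K_1,K_2$ with $\F[K_i]\subseteq\operatorname{int}K_i$.
\end{cor}

\begin{proof}
A connected $n$-manifold cannot be disconnected by a subset of dimension at most $n-2$ \cite[Chapter IV]{HW}. For the second claim, $\F[K_i]$ is compact, so $\delta$-chains starting in $K_i$ stay there when $\delta$ is small. Any $a\in K_1$ and $b\in K_2$ therefore satisfy (3).
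\end{proof}

Local compactness cannot be replaced by completeness in Corollary \ref{cor:unique}.

\begin{example}\label{ex:hilbert}
On $X=[0,1]\times\ell^2$ with the maximum metric, consider the Lipschitz map
\[
f(t,v)=\bigl(t,\,(t(1-t),2v_1,2v_2,\dots)\bigr).
\]
It has the two fixed points $(0,0)$ and $(1,0)$. We claim that it is robust.

Suppose that $(s,w)\in\CR[(t,v)]\setminus\R[(t,v)]$. By continuity, the lengths of $\epsilon$-chains between these points tend to infinity as $\epsilon\to0$. Their last $k$ steps show that $(s,w)\in\overline{f^{\circ k}(X)}$, whence $w_k=2^{k-1}s(1-s)$ for every $k$. Since $w\in\ell^2$, we get $s\in\{0,1\}$ and $w=0$.

Along an $\epsilon$-chain $(t_i,v^i)$ ending at $(s,0)$ we have $2\|v^i\|<\|v^{i+1}\|+\epsilon$. Backward induction gives $\|v^i\|<\epsilon$, and hence $t_i(1-t_i)<2\epsilon$, for all $i$. As $|t_{i+1}-t_i|<\epsilon$, all the $t_i$ lie within $4\epsilon$ of $s$ when $\epsilon$ is small. Letting $\epsilon\to0$ gives $(t,v)=(s,w)$, a contradiction.
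\end{example}

\section{Necessary and Sufficient Conditions in Compact Spaces}\label{sec:compact}

In this section $X$ is compact. Connectedness is not needed until Theorem \ref{thm:main}. The first lemma turns chains that leave an invariant set into a true trajectory that comes out of a small neighborhood of it.

\begin{lem}\label{lem:exit}
Let $D$ be closed and invariant, $x\in D$, $y\in\CR[x]\setminus D$, and $0<\eta\le d(y,D)$. Then there is a backward trajectory $(w_n)$ such that
\[
w_n\in\CR[x]\setminus D\quad\text{and}\quad y\in\CR[w_n]\quad(n\ge0),
\qquad d(w_n,D)\le\eta\quad(n\ge1).
\]
\end{lem}

\begin{proof}
For each $j$, choose a $(1/j)$-chain $(x^j_i)_i$ from $x$ to $y$. Let $t_j$ be the first index at which its distance from $D$ is at least $\eta$. If $t_j$ were constant along a subsequence, a limit of the initial segments would be a trajectory from $x$ that leaves $D$. Thus $t_j\to\infty$.

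By a diagonal argument, we may assume that $w_n=\lim_j x^j_{t_j-n}$ exists for every $n\geq 0$. Since $\F$ has closed graph, $(w_n)$ is a backward trajectory. We have $d(w_0,D)\ge\eta$ and $d(w_n,D)\le\eta$ for $n\ge1$. No $w_n$ lies in $D$, because $D$ is invariant and $w_0\notin D$. The two chain relations follow from Proposition \ref{prop:chains}, applied to the parts of the chains before and after $x^j_{t_j-n}$.
\end{proof}

\begin{thm}\label{thm:criterion}
Let $X$ be a compact metric space and $\F$ be continuous and compact-valued. Then $\F$ is robust if and only if (S) and (P) hold. If there are at most countably many recurrence classes, then $\F$ is robust if and only if (S) holds.
\end{thm}

\begin{proof}
Suppose that $\F$ is robust. Then $\clR=\CR$ has closed graph, which gives (S). Let $p,q\in\Rec$ with $q\not\preceq p$. Since $q\notin\CR[p]$, some $U=U_\delta(p)$ satisfies $q\notin\overline U$. The set $K=\F[\overline U]$ is compact and contained in $U$, so it is invariant. Every recurrent $z\in\overline U$ therefore satisfies
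\[
z\in\clR[z]=\Q[z]\subseteq K\subseteq U.
\]
It follows that $\Rec\cap U=\Rec\cap\overline U$ is a clopen down-set of $\Rec$. It omits $q$, and it contains $p$ because $p\in\Q[p]\subseteq\overline U$. This proves (P).

Conversely, assume (S) and (P), and suppose that $y\in\CR[x]\setminus B$, where $B=\clR[x]$. By Proposition \ref{prop:stable}, the sets $B\cap\Rec$ and
\[
M=\{z\in\Rec:y\preceq z\}
\]
are compact. If $p\in B\cap\Rec$ and $m\in M$, then $m\not\preceq p$, since otherwise $y\preceq x$. For fixed $p$, condition (P) and compactness of $M$ give a finite intersection of clopen down-sets of $\Rec$ that contains $p$ and misses $M$. Finitely many of these intersections cover $B\cap\Rec$. Their union $L$ is a clopen down-set of $\Rec$ with $B\cap\Rec\subseteq L$ and $L\cap M=\emptyset$.

Put $D=B\cup\clR[L]$. This set is invariant, and it is closed because $L$ is compact and $\clR$ has closed graph. By construction, $x\in D$, $y\notin D$ and $D\cap\Rec=L$. As $\Rec\setminus L$ is compact, we can choose $0<\eta\le d(y,D)$ so that every recurrent $z$ with $d(z,D)\le\eta$ lies in $L$. Let $(w_n)$ be given by Lemma \ref{lem:exit}, and let $z$ be a cluster point of it. Then $d(z,D)\le\eta$. By Proposition \ref{prop:stable}, $z$ is recurrent and $w_0\preceq z$. So $z\in L$ and $w_0\in D$, a contradiction.

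Finally, assume (S) and that there are at most countably many classes. Let $p,q\in\Rec$ with $q\not\preceq p$. The function $g(z)=d(q,\clR[z])$ is continuous, because $\clR$ is continuous. Moreover, $z'\preceq z$ implies $g(z')\ge g(z)$. Thus $g$ is constant on classes, and $g(\Rec)$ is countable. Choose $c\notin g(\Rec)$ with $0=g(q)<c<g(p)$. Then $\{z\in\Rec:g(z)>c\}$ is the clopen down-set required by (P).
\end{proof}

We turn to iterates. The difficulty is that a true trajectory approximating the endpoint of a chain may have a different length modulo $k$. We handle this by adding a counter to the system.

\begin{prop}\label{prop:iterates}
If $X$ is compact and $\F$ is robust, then $\F^{\circ k}$ is robust for every $k\ge1$.
\end{prop}

\begin{proof}
Give $X\times\mathbb Z_k$ the maximum of $d$ and the discrete metric, and define $\G[(x,i)]=\F[x]\times\{i+1\}$. Let $\pi$ be the projection to $X$, and let $\tau_h(x,i)=(x,i+h)$. Each $\tau_h$ is an isometry commuting with $\G$.

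By filling in the intermediate steps, an $\epsilon$-chain of $\F^{\circ k}$ from $x$ to $y$ gives an $\epsilon$-chain of $\G$ from $(x,0)$ to $(y,0)$. Also, $(y,0)\in\clR_\G[(x,0)]$ if and only if $y\in\clR_{\F^{\circ k}}[x]$. It is therefore enough to prove that $\G$ is robust.

Suppose that $q\in\CR_\G[p]\setminus\clR_\G[p]$. The set $W=\{w:q\in\CR_\G[w]\}$ is closed. For $w\in W$, let $S(w)=\clR_\G[w]\cap W$. This is a compact set containing $w$, and $w'\in S(w)$ implies $S(w')\subseteq S(w)$. A totally ordered subfamily of $\{S(w):w\in S(p)\}$ has a common point $w'$, and hence the lower bound $S(w')$. By Zorn's lemma the family has a minimal member $S(p')$ with $p'\in S(p)$. We still have $q\in\CR_\G[p']\setminus\clR_\G[p']$, so we replace $p$ by $p'$.

Write $B=\clR_\G[p]$. For $w\in B\cap W$, minimality gives $p\in S(p)=S(w)$. Consequently
\begin{equation}\label{eq:same}
\clR_\G[w]=B\qquad\text{for all }w\in B\cap W.
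\end{equation}
Applying Lemma \ref{lem:exit} to $\G$ and $B$ with $\eta\to0$, we obtain points
\[
v_j\in(\CR_\G[p]\cap W)\setminus B,\qquad d(v_j,B)\to0.
\]
Chains of $\G$ project to chains of $\F$, and trajectories of $\F$ lift to trajectories of $\G$. Since $\F$ is robust and $\pi(B)$ is compact,
\[
\pi(v_j)\in\CR_\F[\pi(p)]=\clR_\F[\pi(p)]\subseteq\pi(B).
\]
Hence $\tau_{h_j}(v_j)\in B$ for some $h_j\in\mathbb Z_k$. Pass to a subsequence on which $h_j=h$ is constant and $v_j\to v\in B\cap W$. Then $\tau_h(v)\in B$, and \eqref{eq:same} gives
\[
\tau_h(B)=\tau_h(\clR_\G[v])=\clR_\G[\tau_h(v)]\subseteq B.
\]
As $\tau_h$ has finite order, $\tau_h(B)=B$. But then $\tau_h(v_j)\in B$ forces $v_j\in B$, a contradiction.
\end{proof}

The last ingredient is a construction of systems with a prescribed space of classes. An isomorphism of ordered spaces is a homeomorphism that is also an order isomorphism.

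\begin{lem}\label{lem:realize}
Let $P\subseteq[0,1]$ be compact, and let $\sqsubseteq$ be a partial order on $P$ with least element $o$. Suppose that there are continuous functions $u_n:P\to[0,1]$, $n\ge1$, with $u_n(o)=0$ and
\[
p\sqsubseteq q\iff u_n(p)\le u_n(q)\text{ for all }n.
\]
Then there is a continuous compact-valued $\F$ on $X=[0,1]^2$ that satisfies (S) and has $\PP(\F)$ isomorphic to $P$.
\end{lem}

\begin{proof}
Give $[0,1]^{\mathbb N}$ the product topology and the coordinatewise order. The map $u=(u_n)$ is an isomorphism of $P$ onto $u(P)$. On $D=P\times[0,1]$ define
\[
\varphi_n(p,t)=u_n(p)\max\{0,\,1-n(1-t)\}.
\]
Extend each $\varphi_n$ to a continuous function $X\to[0,1]$ by Tietze's theorem, and write $\varphi=(\varphi_n)$. Let $\theta(x)=1/(1+d(x,P\times\{1\}))$ and
\[
\F[x]=\{y\in D:\varphi(y)\le\theta(x)\varphi(x)\}.
\]
Every value contains $P\times\{0\}$, and the graph is closed. So $\F$ is upper semicontinuous with nonempty compact values.

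To check lower semicontinuity, let $(p,t)\in\F[x]$. If $t=0$, this point belongs to every value of $\F$. Otherwise take $0\le s<t$. Since $s<1$, only finitely many of the numbers $\varphi_n(p,s)$ are nonzero, and for each of those
\[
\varphi_n(p,s)<\varphi_n(p,t)\le\theta(x)\varphi_n(x).
\]
Thus $(p,s)\in\F[x']$ for all $x'$ near $x$. As $s$ can be arbitrarily close to $t$, $\F$ is lower semicontinuous.

Because $\theta\le1$, we have $\F[\F[x]]\subseteq\F[x]$. Hence $\Q=\F$ and $\clR[x]=\{x\}\cup\F[x]$. So $\clR$ has closed graph and (S) holds. A point $x$ is recurrent exactly when $x\in D$ and $\varphi(x)\le\theta(x)\varphi(x)$, which gives
\[
\Rec=\{x\in D:\varphi(x)=0\}\cup(P\times\{1\}).
\]
On this set $\theta\varphi=\varphi$. For recurrent $x$ and $y$, it follows that $y\preceq x$ if and only if $\varphi(y)\le\varphi(x)$. Also $\varphi(\Rec)=u(P)$, since $\varphi(p,1)=u(p)$ and $u(o)=0$. Therefore $\varphi$ induces a continuous order isomorphism $\PP(\F)\to u(P)$. It is a homeomorphism by compactness.
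\end{proof}

\begin{thm}\label{thm:main}
Let $X$ be a compact connected metric space and $\F:X\rightrightarrows X$ be continuous and compact-valued. Then $\F$ is robust if and only if every closed invariant set is Lyapunov stable and $\PP(\F)$ is a Priestley space. In that case:
\begin{enumerate}
\item $\F$ has exactly one minimal set $A$. It is Lyapunov stable, and $A\subseteq\clR[x]$ for every $x\in X$.
\item Every locally reachable point lies in $A$. In particular, every recurrence class other than $A$ is nowhere dense.
\item For each $k\ge1$, the iterate $\F^{\circ k}$ is robust and $A$ is its only minimal set.
\item $\PP(\F)$ is a metrizable Priestley space with least element $A$.
\end{enumerate}
Conversely, every metrizable Priestley space with a least element is isomorphic to $\PP(\F)$ for some robust, continuous, compact-valued $\F$ on $[0,1]^2$.
\end{thm}

\begin{proof}
The equivalence follows from Theorem \ref{thm:criterion} and Proposition \ref{prop:stable}. Let $\F$ be robust. A minimal set $A$ exists by compactness, so (1) follows from (S) and Corollary \ref{cor:unique}. Item (4) follows from (1) and Proposition \ref{prop:stable}.

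If $a$ is locally reachable, then Corollary \ref{cor:unique} with $x\in A$ gives $a\in A$. Recurrence classes are closed, and their interior points are locally reachable. This proves (2).

By Proposition \ref{prop:iterates}, $\F^{\circ k}$ is robust. By (1) it has a unique minimal set $A_k$, which lies in every nonempty closed $\F^{\circ k}$-invariant set. Both $A$ and $\F[A_k]$ are such sets. Hence $A_k\subseteq A$ and
\[
A_k\subseteq\F[A_k]\subseteq\dots\subseteq\F^{\circ k}[A_k]\subseteq A_k.
\]
So $A_k$ is $\F$-invariant, and minimality of $A$ gives $A_k=A$. This proves (3).

For the converse, let $P$ be a metrizable Priestley space with least element $o$. It is compact, metrizable and totally disconnected. Hence it embeds topologically in $[0,1]$ and has at most countably many clopen subsets. List its nonempty clopen down-sets as $L_1,L_2,\dots$, with repetitions if needed, and let $u_n$ be the indicator function of $P\setminus L_n$. Each $u_n$ is continuous, preserves the order and vanishes at $o$. By the Priestley property, these functions determine the order. Lemma \ref{lem:realize} gives a system satisfying (S) with $\PP(\F)$ isomorphic to $P$. It is robust by the equivalence already proved.
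\end{proof}

One might expect that the Priestley condition could be weakened to total disconnectedness of $\PP(\F)$. An ordered space due to Stralka \cite{stralka} shows that it cannot, even if the minimal set is unique.

\begin{example}
Let $C$ be the middle-thirds Cantor set. Put $a\sqsubseteq b$ if $a=b$, or if $a<b$ are the two endpoints of a gap of $C$. Adjoin $o=1/2$ as a least element, and call the result $P$. The order is closed, because the lengths of the gaps tend to zero.

We have $0\not\sqsubseteq1$. Suppose that a clopen down-set $L$ contains $1$ and omits $0$. Let $b=\min(L\cap C)$ and $a=\max\bigl((C\setminus L)\cap[0,b]\bigr)$. Then $(a,b)$ is a gap, with $b\in L$ and $a\notin L$, which is impossible. So $P$ is not a Priestley space.

Nachbin's separation theorem \cite{nachbin} says that if $p\not\sqsubseteq q$ in a compact space with a closed partial order, then some continuous order-preserving $u$ into $[0,1]$ has $u(p)=1$ and $u(q)=0$. Such a function vanishes at $o$. Since $P\times P$ is second countable, countably many of them determine the order. Lemma \ref{lem:realize} now gives a system on the square that satisfies (S), has one minimal set, and has a totally disconnected space of classes. By Theorem \ref{thm:main}, it is not robust.
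\end{example}

The minimal set in Theorem \ref{thm:main} need not attract every trajectory. For $\F[x]=[0,x^2]$ on $[0,1]$ we have $\clR[x]=\{x\}\cup[0,x^2]$ and $\Rec=\{0,1\}$. This system is robust by Theorem \ref{thm:criterion}, although a trajectory can stay at $1$ forever.

For several common kinds of system this does not happen. The compact sets $\F^{\circ n}[X]$ decrease to $X_\infty=\bigcap_{n\geq 0}\F^{\circ n}[X]$, so all trajectories approach $X_\infty$ uniformly. Item (3) below is in the spirit of the comparison between control sets and chain control sets for all but countably many control ranges in \cite{CK}.

\begin{cor}\label{cor:attract}
Let $X$ be compact and connected. If $X_\infty$ is a minimal set, then $\F$ is robust. The converse holds in each of the following cases:
\begin{enumerate}
\item $\F$ is single-valued.
\item $\F$ is non-expansive: the Hausdorff distance between $\F[x]$ and $\F[y]$ is at most $d(x,y)$ for all $x,y$.
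\item $X$ is geodesic and $\F[x]=\{y:d(y,\HH[x])\le\rho\}$, where $\HH$ is continuous and compact-valued, and $\rho>0$ lies outside a countable set that depends only on $\HH$.
\end{enumerate}
\end{cor}

\begin{proof}
A minimal set $A$ satisfies $\F[A]=A$, so $A\subseteq X_\infty$. If $X_\infty$ is minimal, it is therefore the only minimal set, and it lies in every $\clR[x]$. If some $x$ were not robust, Lemma \ref{lem:exit} would give a backward trajectory with $w_0\notin\clR[x]$. This is impossible, because $w_0\in X_\infty$.

Now let $\F$ be robust, with minimal set $A$. We must show that $X_\infty\subseteq A$. For $y\in X_\infty$, the compact sets $\F^-[\{y\}]\cap\F^{\circ n}[X]$ are nested and nonempty, so $y$ has a predecessor in $X_\infty$. Thus $y$ begins a backward trajectory, and $y\preceq z$ for some recurrent $z$ by Proposition \ref{prop:stable}. It is therefore enough to show $\Rec\subseteq A$, which we do in cases (1) and (3).

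In case (1), every orbit comes arbitrarily close to $A$, and so converges to $A$ by Lyapunov stability. A recurrent point is a cluster point of its own orbit. Hence it lies in $A$.

In case (2) we argue directly. Fix $a\in A$, $y\in X_\infty$ and $\epsilon>0$. Since $X$ is compact and connected, there is an $m$ such that any two points can be joined by $m$ steps, each of size less than $\epsilon$. Choose a trajectory $p_{m,0},\dots,p_{m,m}=y$. Join $a$ to its initial point by such steps $a=p_{0,0},p_{1,0},\dots,p_{m,0}$. For $i=m-1,\dots,0$ in turn, non-expansiveness gives a trajectory $(p_{i,t})_{t=0}^m$ with $d(p_{i,t},p_{i+1,t})<\epsilon$ for all $t$. Then
\[
d(p_{t+1,t+1},\F[p_{t,t}])\le d(p_{t+1,t+1},p_{t,t+1})<\epsilon,
\]
so $(p_{t,t})_{t=0}^m$ is an $\epsilon$-chain from $a$ to $y$. Hence $y\in\CR[a]=A$.

In case (3), $\F$ is continuous, because taking closed $\rho$-neighborhoods in a geodesic space does not increase Hausdorff distance. Let $\psi(x)$ be the infimum of all $r>0$ for which $\HH$ has an $r$-chain of positive length from $x$ to $x$. Let $E$ be the set of values that $\psi$ takes at its local minima. Each of them is the minimum of $\psi$ on a member of a fixed countable base, so $E$ is countable. Assume $\rho\notin E$.

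If $\psi(x)<\rho$, take a $\rho$-chain $x,x_1,\dots,x_N=x$ of $\HH$ with $N\geq1$. For all $z$ near $x$, the sequence $z,x_1,\dots,x_N$ is a trajectory of $\F$. So $x$ is locally reachable, and $x\in A$ by Theorem \ref{thm:main}. Now let $x$ be any recurrent point of $\F$. For each $\eta>0$, some trajectory of positive length from $x$ ends within $\eta$ of $x$. Replacing its last point by $x$ gives a $(\rho+\eta)$-chain of $\HH$. Hence $\psi(x)\le\rho$. If equality holds, then $x$ is not a local minimum of $\psi$, so it is a limit of points where $\psi<\rho$. In either case $x$ lies in the closed set $A$.
\end{proof}

In particular, a continuous map of a compact connected space that has a fixed point is robust exactly when its iterates converge uniformly to that point. This sharpens the corollary on analytic interval maps in \cite{FL} and removes the analyticity assumption.

\section{Discussion and Conclusions}

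For continuous multifunctions on compact metric spaces, robustness can be decided from properties of the unperturbed system. With at most countably many recurrence classes, it is just Lyapunov stability of the closed invariant sets. On a connected compact space it forces a single minimal set, but it allows any metrizable Priestley order of recurrence classes having that set as least element. For the non-expansive systems proposed in \cite{FL}, non-expansiveness alone is not sufficient. On a compact connected space the additional requirement is precisely that $X_\infty$ be minimal.

Corollary \ref{cor:dimension} supports the view in \cite{FL} that robustness at every point is a severe requirement. In a system on $\mathbb R^n$ with two disjoint trapping regions, one cannot obtain robustness by discarding a set of initial states of dimension at most $n-2$. One question that we leave open is which ordered spaces of classes occur for robust systems on an interval, since our construction uses both dimensions of the square.

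\end{document}
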